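\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hG}{\widehat G}

\title{Minimax Impulse Control without a Fixed Cost\\
or a Lipschitz Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon minimax impulse control when the impulse costs are
positive but may have infimum zero, and the drift is merely continuous with
linear growth. The running and terminal costs are continuous and bounded
below. We assume that the cost of an impulse controls its size and its
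dependence on time and state. We divide the obstacle in the Isaacs
quasi-variational inequality by the impulse cost, which changes nothing when
there is a fixed cost. A subsolution of the resulting inequality exceeds a
supersolution bounded below by at most $\Lambda(T-t)$, for an explicit index
$\Lambda$. If $\Lambda=0$, the value function is continuous and is the only
solution bounded below. For arbitrary translations with a concave unbounded
cost $c(|\xi|)$, uniqueness holds for all data whose drift has modulus of
continuity $\omega$ if and only if
$\liminf_{r\to0}c(r)/\int_0^r ds/\omega(s)=0$. For the cost $|\xi|^\alpha$ and
$\beta$-H\"older drifts this means $\alpha+\beta>1$. Examples show that
positivity of the costs alone gives neither uniqueness nor continuity, even
with Lipschitz dynamics.
\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games;
Quasi-variational inequality; Viscosity solution; Osgood condition

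\section{Introduction}

The subject of this paper is a zero-sum game on a finite time interval. The
maximizer steers the state through $\dot y=f(t,y,\tau)$. The minimizer applies
impulses $\xi\in E$, each of which moves the state by $g(t,y,\xi)$ and costs
$C(t,y,\xi)$. There is a running cost $\psi$ and a terminal cost $G$. Such
games arise in robust option pricing with transaction costs \cite{EB}. Dynamic
programming leads to the Isaacs quasi-variational inequality (QVI)
\begin{equation}\label{old}
\max\{-\partial_tv-H(t,x,\nabla v),\ v-N[v]\}=0,
\end{equation}
where
\begin{align*}
H(t,x,p)&=\max_{\tau\in\K}\{p\cdot f(t,x,\tau)+\psi(t,x,\tau)\},\\
N[v](t,x)&=\inf_{\xi\in E}\{v(t,x+g(t,x,\xi))+C(t,x,\xi)\}.
\end{align*}

Viscosity methods were applied to deterministic impulse control by Barles
\cite{B} and to games by Yong \cite{Y}. El Farouq, Barles and Bernhard
\cite{EBB} proved that the value is the unique solution of \eqref{old} for
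bounded data and state-independent impulse costs. El Asri \cite{E1} allowed
unbounded data and state-dependent costs. Stochastic versions are treated in
\cite{Az,Co,EM}. These results use Lipschitz dynamics and a \emph{fixed cost},
that is, $\inf C>0$. Without a fixed cost the usual QVI is known to lose
uniqueness. El Farouq and Bernhard \cite{EB}, for an option pricing model with
proportional costs, and El Farouq \cite{EF}, for a one-player problem in
infinite horizon, obtained uniqueness for differential forms of the QVI.

Our starting point is El Asri \cite{E2}, which states that, for Lipschitz
dynamics, $C>0$ suffices for the value to be continuous and to be the unique
solution of \eqref{old}. Neither assertion holds in that generality (see
Example \ref{ex}). Our purpose is to give a correct theorem for positive
state-dependent costs, and to remove the Lipschitz assumption on the drift.

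Since $C>0$, the obstacle can be divided by the cost. This gives the
\emph{normalized} QVI
\begin{equation}\label{new}
\max\Big\{-\partial_tv-H(t,x,\nabla v),\
\sup_{\xi\in E}\frac{v(t,x)-v(t,x+g(t,x,\xi))}{C(t,x,\xi)}-1\Big\}=0,
\end{equation}
which is equivalent to \eqref{old} when there is a fixed cost. Let $\omega$ be
a modulus of continuity of $f$ in $x$, and let $c(r)$ be the largest price of
a displacement of length at most $r$. Up to localization, our index is
\[
\Lambda=\liminf_{r\downarrow0}\frac{\min\{1,c(r)\}}{\int_0^r ds/\omega(s)} .
\]
The denominator bounds from below the time that two trajectories need to
separate by $r$, and $c(r)$ pays for bringing them together again. Under
assumptions (A1)--(A3) of Section 2.2 we prove the following.
\begin{itemize}
\item A subsolution of \eqref{new} exceeds a supersolution bounded below by at
most $\Lambda(T-t)$ (Theorem \ref{comp}). No upper growth bound is imposed on
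$\psi$, $G$ or the solutions.
\item If $\Lambda=0$, the value is continuous and is the only solution of
\eqref{new} bounded below (Theorem \ref{main}). This covers all Lipschitz
drifts, and many drifts whose trajectories are not unique.
\item For fixed costs, and for translations with a concave unbounded radial
cost, $\Lambda=0$ is also necessary for uniqueness to hold for all data with
modulus $\omega$. For such radial costs without a fixed part, the constant in
the bound $\Lambda(T-t)$ cannot be lowered (Theorem \ref{sharp}).
\end{itemize}
Assumptions (A2) and (A3) are not in \cite{E2}. They follow from the usual
uniform hypotheses when there is a fixed cost, and neither can be omitted.

Several tools are borrowed. We use doubling of variables \cite{CIL},
half-relaxed limits \cite{BP}, and the standard device, also used in
\cite{E2}, of multiplying a subsolution by a factor less than one. For the
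cost $|\xi|^\alpha$, the supremum in \eqref{new} is, up to sign, one of the
two terms of the H\"older infinity Laplacian \cite{CLM}. Evaluating small
jumps on the test function is customary for nonlocal equations \cite{BI}. It
is also classical that comparison requires less regularity of $H$ when one of
the two functions is Lipschitz; here the impulses supply the regularity. The
fixed-cost counterexample in Theorem \ref{sharp} adapts one of Crandall and
Lions \cite{CL}.

Section 2 sets up the game and the assumptions. Section 3 contains dynamic
programming, an approximating scheme and the behaviour at time $T$. Section 4
links the value function to \eqref{new}. Comparison, uniqueness and their
sharpness are proved in Section 5.

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Fix $T>0$, a nonempty compact metric space $\K$ and a nonempty set $E$. The
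maps $f,\psi$ are defined on $[0,T]\times\R^m\times\K$, the maps $g,C$ on
$[0,T]\times\R^m\times E$, and $G$ on $\R^m$. The values of $f,g$ lie in
$\R^m$ and those of $\psi,C,G$ in $\R$.

A \emph{play} from $(t,x)$ for a measurable control $\tau:[t,T]\to\K$ consists
of finitely many impulses $(t_j,\xi_j)_{1\le j\le n}$, with $n\ge0$ and
$t=t_0\le t_1\le\dots\le t_{n+1}=T$, and of absolutely continuous arcs
$y_j:[t_j,t_{j+1}]\to\R^m$, $0\le j\le n$, such that
\[
\dot y_j=f(s,y_j,\tau),\qquad y_0(t)=x,\qquad
y_j(t_j)=y_{j-1}(t_j)+g(t_j,y_{j-1}(t_j),\xi_j)\quad(j\ge1).
\]
Its \emph{positions} are the points $(s,y_j(s))$, ordered by $j$ and then by
$s$. Its pay-off is
\[
J=\sum_{j=0}^n\int_{t_j}^{t_{j+1}}\psi(s,y_j,\tau)\,ds
+\sum_{j=1}^nC(t_j,y_{j-1}(t_j),\xi_j)+G(y_n(T)).
\]

\begin{defi}
A \emph{strategy} $\pi$ at $(t,x)$ assigns a play $\pi(\tau)$ to each control,
in such a way that controls which agree on $[t,s)$ receive the same impulses
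and arcs up to and including time $s$. The \emph{value function} is
\[
v(t,x)=\inf_\pi\sup_\tau J(\pi(\tau)).
\]
\end{defi}

For Lipschitz $f$ this is the usual value. If trajectories are not unique, the
definition lets the minimizer choose among them. Theorem \ref{main} will show
that this choice gives no advantage when $\Lambda=0$.

\subsection{Assumptions}

Write $\jb x=(1+|x|^2)^{1/2}$ and $B_R=\{|x|\le R\}$. A \emph{modulus} is a
continuous, concave, nondecreasing function $[0,\infty)\to[0,\infty)$ that
vanishes exactly at $0$. Moduli are subadditive. Except in Example \ref{ex},
we assume the following.

\begin{itemize}
\item[(A1)] $f,\psi,G$ are continuous, $\psi$ and $G$ are bounded below, and
$|f(t,x,\tau)|\le L\jb x$.
\item[(A2)] $C>0$, and for each $R>0$ there is $L_R\ge1$ such that
\[
|g(t,x,\xi)|\le L_R\jb x\,C(t,x,\xi)\qquad\text{whenever }C(t,x,\xi)\le R .
\]
\item[(A3)] For each $R>0$ there is a modulus $\varpi_R$ such that, after
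enlarging $L_R$,
\begin{align*}
|g(s,y,\xi)-g(t,x,\xi)|&\le\big(L_R|x-y|+\varpi_R(|t-s|)\big)\,C(t,x,\xi),\\
|C(s,y,\xi)-C(t,x,\xi)|&\le\varpi_R(|t-s|+|x-y|)\,C(t,x,\xi)
\end{align*}
whenever $s,t\in[0,T]$, $x,y\in B_R$ and $C(t,x,\xi)\le R$.
\end{itemize}

By (A3), $g$ and $C$ are continuous in $(t,x)$ for each $\xi$. Adding
constants $a,b$ to $\psi,G$ adds $a(T-t)+b$ to all values and solutions, so
\emph{we assume from now on that $\psi\ge0$ and $G\ge0$.}

If $\inf C>0$, then (A2) and (A3) hold as soon as, uniformly in $\xi$, the map
$g$ is Lipschitz in $x$ with linear growth and $g,C$ are continuous in
$(t,x)$. They also hold for
\[
E\subset\R^d\setminus\{0\},\qquad g=\Sigma(t,x)\xi,\qquad C=a(t,x)\,c(|\xi|).
\]
Here $\Sigma$ is a continuous matrix, Lipschitz in $x$ uniformly in $t$; $a$
is continuous with $\inf a>0$; and $c$ is positive, concave, nondecreasing and
unbounded on $(0,\infty)$.

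We now define the index. For each $R$ fix a modulus $\omega_R$ with
\begin{equation}\label{om}
(f(t,x,\tau)-f(t,y,\tau))\cdot(x-y)\le|x-y|\,\omega_R(|x-y|)
\qquad(x,y\in B_R)
\end{equation}
for all $t,\tau$. One exists by uniform continuity. Let $d_t(x,y)$ be the
infimum of the total costs of the finite chains of impulses at time $t$ that
lead from $x$ to $y$, with $d_t(x,x)=0$ and $\inf\emptyset=\infty$. Put
\begin{gather}
c_R(r)=\sup\{d_t(x,y):\ t\in[0,T],\ x,y\in B_R,\ |x-y|\le r\},\notag\\
\Phi_R(r)=\int_0^r\frac{ds}{\omega_R(s)},\qquad
\Lambda=\sup_{R>0}\ \liminf_{r\downarrow0}
\frac{\min\{1,c_R(r)\}}{\Phi_R(r)}\in[0,\infty].\label{index}
\end{gather}
The quotient is $0$ if $\Phi_R=\infty$. Thus $\Lambda=0$ for Lipschitz or
Osgood drifts, whatever the impulses are. If $c_R(r)=O(r)$ for every $R$, then
$\Lambda=0$ for every continuous drift, because $r/\Phi_R(r)\le\omega_R(r)$.

\subsection{Preliminary results}

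The function $\chi(x)=\log\jb x$ is nonnegative and satisfies
\begin{equation}\label{chi}
|\nabla\chi(x)|\le1/\jb x,\qquad \chi(x+z)-\chi(x)\le|z|/\jb x .
\end{equation}
The first lemma shows that strategies exist. Selections of this kind are known
\cite{CP}; we include a short proof.

\begin{lem}\label{sel}
For each $(t,x)$ there is a strategy that uses no impulse.
\end{lem}

\begin{proof}
Let $y^n(s)=x$ for $s\le t$ and
$y^n(s)=x+\int_t^sf(s',y^n(s'-1/n),\tau(s'))\,ds'$ for $s>t$. By Gronwall's
lemma these functions are uniformly bounded and uniformly Lipschitz. Take
their limit in $C([t,T];\R^m)$ along a free ultrafilter that does not depend
on $\tau$. This is the limit of a subsequence, so it solves
$\dot y=f(s,y,\tau)$. Like each $y^n$, its restriction to $[t,s]$ depends only
on $\tau|_{[t,s)}$.
\end{proof}

Let $A(t,x)$ be the closure in $\R^m\times(0,\infty)$ of
$\{(g(t,x,\xi),C(t,x,\xi)):\xi\in E\}$.

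\begin{lem}\label{match}
Let $(z,k)\in A(s,y)$ and $k<R$. Then $|z|\le L_R\jb y k$. If moreover
$x,y\in B_R$ and $\varpi_R(|t-s|+|x-y|)<1$, there is $(z',k')\in A(t,x)$ with
\[
|z'-z|\le\big(L_R|x-y|+\varpi_R(|t-s|)\big)k,\qquad
|k'-k|\le\varpi_R(|t-s|+|x-y|)\,k .
\]
\end{lem}

\begin{proof}
Choose $\xi_j$ with $(g,C)(s,y,\xi_j)\to(z,k)$. The first bound follows from
(A2). By (A3), the sequence $(g,C)(t,x,\xi_j)$ is bounded, and any limit point
$(z',k')$ satisfies the other two bounds. The last of them gives $k'>0$.
\end{proof}

\begin{exa}\label{ex}
Let $m=1$, $E=\R$ and $f=\psi=0$. The three systems below satisfy the
hypotheses of \cite{E2} and have $\Lambda=0$.

(a) Let $g=C=e^{-\xi^2}$ and $G=0$. For each $a\ge0$, the function
$u=-a(T-t)$ has $u=N[u]$ and $-\partial_tu\le0$, so it solves \eqref{old}.
Here (A1)--(A3) hold, so the equation itself has to be changed.

(b) Let $g=1$, $G=-\arctan$ and $C=G(x)-G(x+1)$. For each $a\ge0$, the
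function $G(x)-a(T-t)$ is a bounded solution of both \eqref{old} and
\eqref{new}. Only (A2) fails.

(c) Let $C=e^{-\xi^2}$, $g=\max\{-C,\min\{x,C\}\}$ and $G=2(1-|x|)^+$. The
state cannot leave $0$, so $v(t,0)=2$. If $x>1/n$, then $n$ impulses of cost
$1/n$ lead from $x$ to $x+1$. Hence $v(t,x)\le1$ for all $x>0$, and $v$ is
discontinuous. Only (A3) fails.
\end{exa}

\section{The value function}

\subsection{Dynamic programming principle}

For $t\le s$ and $F:\R^m\to[0,\infty]$ put
\[
S_{t,s}F(x)=\sup\Big\{\int_t^s\psi(s',y,\tau)\,ds'+F(y(s))\Big\}.
\]
The supremum is over all controls and \emph{all} solutions of
$\dot y=f(s',y,\tau)$ with $y(t)=x$. By (A1), $S_{t,T}G(x)$ is locally bounded
in $(t,x)$ and tends to $G(x_0)$ as $(t,x)\to(T,x_0)$. Lemma \ref{sel} gives
$0\le v(t,\cdot)\le S_{t,T}G$.

\begin{pro}\label{dpp}
{\rm(i)} We have $v\le N[v]$, and $v(t,\cdot)\le S_{t,s}[v(s,\cdot)]$ for
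$t\le s$.

{\rm(ii)} Let $\pi$ be a strategy and $(s,y)$ a position of one of its plays
$\pi(\tau_0)$. If $I$ is the running and impulse cost incurred before this
position, then $\sup_\tau J(\pi(\tau))\ge I+v(s,y)$.
\end{pro}

\begin{proof}
(i) For the first inequality, apply an impulse at once and continue with an
$\eps$-optimal strategy. For the second, use Lemma \ref{sel} until time $s$
and continue with an $\eps$-optimal strategy for the state reached.

(ii) Extend each control $\tau'$ on $[s,T]$ by $\tau_0$ before $s$. The play
that $\pi$ assigns to the extension reaches the given position with the same
past as $\pi(\tau_0)$. Its remaining part, as a function of $\tau'$, is a
strategy at $(s,y)$.
\end{proof}

\subsection{An approximating scheme}

Let $q^0(t,\cdot)=S_{t,T}G$ and
\begin{equation}\label{scheme}
q^{n+1}(t,x)=\min\Big\{N[q^n](t,x),\
\inf_{t\le s\le T}S_{t,s}[q^n(s,\cdot)](x)\Big\}.
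\end{equation}
In this game the minimizer makes at most $n$ decisions, each being an impulse
or a wait until a chosen date, and the \emph{maximizer} chooses the solution
of the differential equation. Taking $s=t$, and using Proposition
\ref{dpp}(i) inductively, we get $v\le q^{n+1}\le q^n$. The function
\[
\bar q(t,x)=\limsup_{n\to\infty,\ (s,y)\to(t,x)}q^n(s,y)
\]
is finite and upper semicontinuous. If $v_*$ and $v^*$ denote the lower and
upper semicontinuous envelopes of $v$ on $[0,T]\times\R^m$, then
\begin{equation}\label{order}
0\le v_*\le v\le v^*\le\bar q .
\end{equation}

\subsection{Terminal value}

Put
\[
\hG(x)=\inf_y\{G(y)+d_T(x,y)\}=v(T,x).
\]
This equals the datum $\min\{G,N[G](T,\cdot)\}$ of \cite{E2} whenever one
impulse can replace a chain at no greater cost. In Example \ref{ex}(a) and (b)
both are equal to $G$.

\begin{lem}\label{term}
The function $\hG$ is continuous, and $v_*(T,\cdot)=\hG$.
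\end{lem}

\begin{proof}
Fix $x$ and put $R_0=G(x)+1$. Consider a play from $(t,x')$ with
$|x'-x|\le1$ and $J\le R_0$; all other plays from $(t,x')$ have $J>\hG(x)$.
Its impulse costs $k_j$ sum to at most $R_0$. By (A1), (A2) and \eqref{chi},
$\chi$ increases along the play by at most $LT+L_{R_0}R_0$. So the play stays
in $B_{R-1}$ for some $R\ge R_0$ that depends only on $x$. The speed of its
arcs is at most $V=L\jb R$.

Let $a_j$ be the state just before the $j$th impulse and $a_{n+1}$ the final
state. Apply the same impulses at time $T$, starting from $x$: let $x_1=x$ and
$x_{j+1}=x_j+g(T,x_j,\xi_j)$. The errors $e_j=|x_j-a_j|$ satisfy
$e_1\le|x-x'|+V(t_1-t)$. As long as $e_j\le1$, (A3) gives
\[
e_{j+1}\le(1+L_Rk_j)e_j+\varpi_R(T-t)k_j+V(t_{j+1}-t_j).
\]
By induction every $e_j$ is at most
\[
\bar e=\exp(L_RR_0)\big(|x-x'|+R_0\varpi_R(T-t)+V(T-t)\big),
\]
provided $\bar e\le1$. Hence
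\[
\hG(x)\le G(x_{n+1})+\sum_jC(T,x_j,\xi_j)
\le J+\varpi_G(\bar e)+R_0\varpi_R(T-t+\bar e),
\]
where $\varpi_G$ is a modulus of continuity of $G$ on $B_R$. The error terms
do not depend on the play and vanish as $(t,x')\to(T,x)$. Thus
$v_*(T,x)\ge\hG(x)=v(T,x)$, so equality holds and $\hG$ is lower
semicontinuous. It is also upper semicontinuous, being an infimum of
continuous functions indexed by the finite sequences in $E$.
\end{proof}

\section{Viscosity characterization of the value function}

The nonlocal term of \eqref{new} is singular where the cost tends to zero, so
it has a first-order part. With $\sup\emptyset=-\infty$, define
\begin{align*}
M[w](t,x)&=\sup_{(z,k)\in A(t,x)}\frac{w(t,x)-w(t,x+z)}k,\\
h(t,x,p)&=\lim_{\delta\downarrow0}\
\sup\Big\{\frac{-p\cdot z}k:\ (z,k)\in A(t,x),\ k<\delta\Big\}.
\end{align*}
For continuous $w$, $M[w]$ is the supremum in \eqref{new}. For $w$ of class
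$C^1$, (A2) gives $h(t,x,\nabla w)\le M[w]$. For proportional costs, $h\le1$
is the familiar gradient constraint of singular control; compare \cite{EB,EF}.

\begin{defi}
Test functions $\varphi$ are of class $C^1$, and local extrema are relative to
$[0,T)\times\R^m$.

(i) An upper semicontinuous $u:[0,T]\times\R^m\to\R$ is a \emph{subsolution}
of \eqref{new} if $u(T,\cdot)\le\hG$, if $u\le N[u]$ for $t<T$, and if
$-\partial_t\varphi-H(t,x,\nabla\varphi)\le0$ at each local maximum point of
$u-\varphi$.

(ii) A lower semicontinuous $w:[0,T]\times\R^m\to\R$ is a \emph{supersolution}
of \eqref{new} if $w(T,\cdot)\ge\hG$ and if, at each local minimum point of
$w-\varphi$,
\[
\max\{-\partial_t\varphi-H(t,x,\nabla\varphi),\ M[w](t,x)-1,\
h(t,x,\nabla\varphi)-1\}\ge0 .
\]

(iii) A \emph{solution} is a function that is both; it is therefore
continuous.
\end{defi}

For upper semicontinuous $u$, the condition $u\le N[u]$ is the same as
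$M[u]\le1$. Solutions of \eqref{old} are understood as in \cite{E2}, with $N$
evaluated on the solution itself, and with terminal value $\hG$.

\begin{pro}\label{equiv}
Either $\inf_\xi C(t,x,\xi)>0$ at every $(t,x)$, or this infimum vanishes
identically. In the first case, \eqref{old} and \eqref{new} have the same
continuous solutions bounded below. In the second case, if $u$ is a continuous
solution of \eqref{old}, so is $u-a(T-t)$ for every $a\ge0$.
\end{pro}

\begin{proof}
The alternative follows from (A3). The two equations have the same continuous
subsolutions. Indeed, the points touched from above by test functions are
dense, and the inequality $u(t,x)\le u(t,x+g)+C$ passes to the limit for each
$\xi$.

In the first case $h=-\infty$. Let $w$ be continuous and bounded below. If
$w\ge N[w]$ at $(t,x)$, dividing by the cost gives $M[w]\ge1$ there.
Conversely, if $M[w]\ge1$, there are $\xi_j$ with
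$w(t,x)-w(t,x+g(t,x,\xi_j))\ge(1-1/j)C(t,x,\xi_j)$. These costs are bounded
because $w$ is bounded below, so $w\ge N[w]$.

In the second case, (A2) gives $N[u]\le u$ for every continuous $u$. So every
continuous subsolution with terminal value $\hG$ solves \eqref{old}, and
$u-a(T-t)$ is such a subsolution.
\end{proof}

\begin{theo}\label{visc}
The function $\bar q$ is a subsolution and $v_*$ is a supersolution of
\eqref{new}.
\end{theo}

\begin{proof}
\textbf{Step 1: the subsolution.} Take $n_j\to\infty$ and
$(t_j,x_j)\to(t,x)$ with $q^{n_j}(t_j,x_j)\to\bar q(t,x)$. Passing to the
limit in $q^{n_j}\le N[q^{n_j-1}]$ for each fixed $\xi$ gives
$\bar q\le N[\bar q]$, also at $t=T$. Since $q^n\le q^0$, we have
$\bar q(T,\cdot)\le G$. Iterating the obstacle inequality gives
$\bar q(T,\cdot)\le\hG$.

Suppose that $\bar q-\varphi$ has a local maximum equal to $0$ at $(t,x)$,
with $t<T$. Let $s=t+\delta$ with $\delta>0$ small. By \eqref{scheme}, for
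large $j$ there are controls $\tau_j$ and solutions $y_j$ from $(t_j,x_j)$
such that
\[
q^{n_j}(t_j,x_j)\le\int_{t_j}^s\psi(s',y_j,\tau_j)\,ds'
+q^{n_j-1}(s,y_j(s))+1/j .
\]
These solutions stay within $O(\delta)$ of $x$. Along a subsequence
$y_j(s)\to x'$, and
$\limsup_jq^{n_j-1}(s,y_j(s))\le\bar q(s,x')\le\varphi(s,x')$. Therefore
\[
0\le\limsup_j\int_{t_j}^s(\partial_t\varphi+\nabla\varphi\cdot f+\psi)
(s',y_j,\tau_j)\,ds'
\le\delta\,[\partial_t\varphi+H(t,x,\nabla\varphi)](t,x)+o(\delta).
\]
Divide by $\delta$ and let $\delta\to0$.

\textbf{Step 2: estimates for single impulses.} Put $w=v_*$. Its terminal
condition is Lemma \ref{term}. Suppose that $w-\varphi$ has a local minimum
equal to $0$ at $(t,x)$, with $t<T$, and that the supersolution inequality
fails there. Write $p=\nabla\varphi(t,x)$. There is $\theta\in(0,1)$ with
$M[w](t,x)\le\theta$ and $h(t,x,p)\le\theta$. After subtracting a quadratic
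term from $\varphi$, we find $\tau_0\in\K$ and a relative neighbourhood $Q'$
of $(t,x)$ on which
\begin{equation}\label{flow}
w(s,y)\ge\varphi(s,y)+|s-t|^2+|y-x|^2,\qquad
\partial_t\varphi+\nabla\varphi\cdot f(\cdot,\tau_0)+\psi(\cdot,\tau_0)\ge0 .
\end{equation}
Below, $g$ and $C$ without arguments are evaluated at $(s,y,\xi)$.

We claim that for some $\delta>0$ and all $(s,y)$ within distance $\delta$ of
$(t,x)$,
\begin{equation}\label{cheap}
C<\delta\quad\Longrightarrow\quad
(s,y+g)\in Q'\ \text{ and }\ \varphi(s,y+g)+C\ge\varphi(s,y).
\end{equation}
Indeed, let $(s_j,y_j)\to(t,x)$ and $(z_j,k_j)=(g,C)(s_j,y_j,\xi_j)$ with
$k_j\to0$. By (A2), $z_j=O(k_j)$. By (A3),
$(g,C)(t,x,\xi_j)=(z_j,k_j)+o(k_j)$. Hence
\[
\varphi(s_j,y_j)-\varphi(s_j,y_j+z_j)=-p\cdot g(t,x,\xi_j)+o(k_j)
\le(\theta+o(1))k_j .
\]
So the conclusion of \eqref{cheap} holds for large $j$, which proves the
claim.

Put $\eta=(1-\theta)\delta/2$. We next claim that for $(s,y)$ close enough to
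$(t,x)$,
\begin{equation}\label{dear}
C\ge\delta\quad\Longrightarrow\quad w(s,y+g)+C\ge\varphi(s,y)+\eta .
\end{equation}
Otherwise there are counterexamples $(s_j,y_j,\xi_j)$ with
$(s_j,y_j)\to(t,x)$. Their costs are bounded, since $w\ge0$. By (A2) and (A3),
a subsequence of $(g,C)(s_j,y_j,\xi_j)$ converges to some $(z,k)\in A(t,x)$
with $k\ge\delta$. Lower semicontinuity gives $w(t,x+z)+k\le w(t,x)+\eta$. But
$M[w](t,x)\le\theta$ gives $w(t,x+z)+k\ge w(t,x)+2\eta$, a contradiction.

\textbf{Step 3: the supersolution.} Choose $0<\rho<\min\{\delta,T-t\}$ so that
the relatively open ball $Q$ of radius $\rho$ about $(t,x)$ has closure in
$Q'$ and \eqref{dear} holds on $Q$. Let $\pi$ be any strategy at
$(t',x')\in Q$, and use the constant control $\tau_0$. Stop the play at the
first position $(s,y)$ that lies outside $Q$ or immediately follows an impulse
of cost at least $\delta$. Let $I$ be the cost incurred before this position.

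By \eqref{flow} and \eqref{cheap}, the sum of $\varphi$ and the incurred cost
does not decrease along the preceding arcs, nor at the preceding impulses of
cost less than $\delta$. If the stop follows an impulse of cost at least
$\delta$, we apply \eqref{dear}. Otherwise $(s,y)\in Q'\setminus Q$, and we
apply the first inequality of \eqref{flow}. In both cases
\[
I+w(s,y)\ge\varphi(t',x')+\min\{\eta,\rho^2\}.
\]
Proposition \ref{dpp}(ii) now gives $v\ge\varphi+\min\{\eta,\rho^2\}$ on $Q$.
This contradicts $v_*(t,x)=\varphi(t,x)$.
\end{proof}

\section{Uniqueness of the solution of the quasi-variational inequality}

\subsection{Comparison and uniqueness}

We replace the quadratic penalty by the function of the next lemma. Property
(a) controls the drift and (b) controls the expansion caused by impulses.
Property (c) keeps the two space variables close to each other.

\begin{lem}\label{pen}
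Let $R,D,\theta>0$, $K>1$ and $\ell>\Lambda$. There are arbitrarily small
$r>0$ for which one can find a smooth nondecreasing $P:[0,\infty)\to[0,\infty)$,
zero near $0$ and constant near infinity, such that
\begin{itemize}
\item[\rm(a)] $\omega_R(\rho)P'(\rho)\le\ell$ for $0\le\rho\le r$;
\item[\rm(b)] $\rho P'(\rho)\le\theta$ for all $\rho\ge0$;
\item[\rm(c)] $P(\rho)>\min\{D,c_R(\rho)\}$ for $r\le\rho\le Kr$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose first that $\Phi_R=\infty$. Take any $r\le1$ and put
$\nu=\min\{\ell,\theta\omega_R(1)\}/\omega_R$ on $(0,r)$. Concavity gives
$\rho\nu(\rho)\le\theta$, and $\int_0^r\nu=\infty$. Choose a smooth $P'$ with
compact support in $(0,r)$ such that $0\le P'\le\nu$ and $\int P'>D$.

Suppose now that $\Phi_R<\infty$. Then $\Phi_R$ is concave and tends to $0$ at
$0$. Fix $a\in(1,K)$ with $a\Lambda<\ell$. By \eqref{index}, there are
arbitrarily small $r$ with
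\[
c_R(ar)<\frac\ell a\,\Phi_R(ar)\le\ell\,\Phi_R(r).
\]
Since $c_R$ is nondecreasing, this forces $c_R(0+)=0$. So we may also require
$\ell\Phi_R(r)\le\theta$ and $c_R(Kr)<\theta\log a$. Put $\nu=\ell/\omega_R$
on $(0,r)$ and $\nu(\rho)=\theta/\rho$ on $(r,ar)$. Then
$\rho\nu(\rho)\le\theta$, because $\rho/\omega_R(\rho)\le\Phi_R(\rho)$.
Moreover
\[
\int_0^r\nu>c_R(ar),\qquad\int_0^{ar}\nu>c_R(Kr).
\]
Choose a smooth $P'$ with compact support in $(0,r)\cup(r,ar)$ such that
$0\le P'\le\nu$ and both inequalities hold with $P'$ in place of $\nu$. They
give (c) on $[r,ar]$ and on $[ar,Kr]$ respectively.
\end{proof}

\begin{theo}\label{comp}
Assume {\rm(A1)--(A3)} and $\Lambda<\infty$. Let $u$ be a subsolution and $w$
a supersolution of \eqref{new}, with $w$ bounded below. Then
\[
u(t,x)\le w(t,x)+\Lambda(T-t)\qquad\text{on }[0,T]\times\R^m .
\]
\end{theo}

\begin{proof}
\textbf{Step 1: truncation.} Fix $\lambda\in(1/2,1)$, $n\ge1$ and
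$\gamma>\Lambda$. Put $\Theta(a)=\lambda n\arctan(a/n)$ and
$\tilde u=\Theta(u)$. This function is bounded and upper semicontinuous. Since
$\Theta(a)\le a^+$ and $\hG\ge0$, we have $\tilde u(T,\cdot)\le\hG$. Since
$0<\Theta'\le\lambda$, the inequality $u\le N[u]$ gives, for $t<T$,
\begin{equation}\label{strict}
\tilde u(t,x)-\tilde u(t,x+z)\le\lambda k\quad\text{for }(z,k)\in A(t,x),
\qquad\tilde u(t,x)-\tilde u(t,y)\le d_t(x,y).
\end{equation}
If $\varphi$ touches $\tilde u$ from above, then $\Theta^{-1}(\varphi)$ is
defined near the contact point and touches $u$ from above. So for some $\tau$
we have $\partial_t\varphi+\nabla\varphi\cdot f+\Theta'(u)\psi\ge0$ there. As
$\psi\ge0$, it follows that
\begin{equation}\label{pde}
-\partial_t\tilde u-H(t,x,\nabla\tilde u)\le0\qquad\text{in the viscosity sense.}
\end{equation}
It suffices to prove $\tilde u\le w+\gamma(T-t)$, since we can then let
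$n\to\infty$, $\lambda\uparrow1$ and $\gamma\downarrow\Lambda$. Suppose that
this inequality fails.

\textbf{Step 2: doubling the variables.} Put $D=\sup\tilde u-\inf w>0$ and
$R_0=2D$. Choose $\eps>0$ with
\[
\lambda+4\eps<1,\qquad\Lambda+3\eps<\gamma .
\]
Then choose $\kappa>0$ so small that $\kappa\max\{L,L_{R_0}\}\le\eps$ and
\[
\eta:=\sup_{t,x}\{\tilde u(t,x)-w(t,x)-\kappa\chi(x)-\gamma(T-t)\}>0 .
\]
Put $R=R_0+e^{D/\kappa}+1$ and $K=2+L_RR_0$. Apply Lemma \ref{pen} with
$\ell=\Lambda+\eps$ and $\theta=\eps/L_R$. Take $r$ so small that $Kr\le1$,
$\varpi_R(2r)\le\eps$, and
\begin{equation}\label{small}
|\hG(x)-\hG(y)|<\eta,\qquad|\psi(t,x,\tau)-\psi(t,y,\tau)|\le\eps
\end{equation}
for all $t,\tau$ and all $x,y\in B_R$ with $|x-y|\le Kr$.

For $\sigma>0$ consider, on the set $\{|x-y|\le Kr\}$, the upper
semicontinuous function
\[
\Psi(t,x,s,y)=\tilde u(t,x)-w(s,y)-\kappa\chi(y)-\gamma(T-t)-P(|x-y|)
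-\frac{(t-s)^2}\sigma .
\]
Its supremum is at least $\eta$. Where $\Psi\ge0$, we have $x,y\in B_R$ and
$(t-s)^2\le\sigma D$. So $\Psi$ has a maximum point $(t,x,s,y)$. Along a
sequence $\sigma\to0$ these points converge to some
$(\bar t,\bar x,\bar t,\bar y)$. With $\bar\rho=|\bar x-\bar y|$,
semicontinuity gives
\[
\eta\le\tilde u(\bar t,\bar x)-w(\bar t,\bar y)-\kappa\chi(\bar y)
-\gamma(T-\bar t)-P(\bar\rho).
\]
If $\bar t=T$, the right side is at most $\hG(\bar x)-\hG(\bar y)<\eta$. Hence
$\bar t<T$. By \eqref{strict} and the definitions of $\eta$ and $D$, the right
side is at most $\eta+\min\{D,c_R(\bar\rho)\}-P(\bar\rho)$. Property (c)
therefore forces $\bar\rho<r$.

Write $\rho=|x-y|$ and $\delta=\varpi_R(|t-s|)$. For small $\sigma$ in our
sequence,
\[
t,s<T,\qquad\rho<r,\qquad|t-s|\le r,\qquad R_0\delta\le r,\qquad
\|P'\|_\infty\delta\le\eps .
\]
Put $p=P'(\rho)(x-y)/\rho$, with $p=0$ if $\rho=0$, and
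$\hat p=p-\kappa\nabla\chi(y)$.

\textbf{Step 3: the impulse terms are inactive.} We show that
\begin{equation}\label{inactive}
M[w](s,y)\le\lambda+4\eps<1,\qquad h(s,y,\hat p)\le\lambda+4\eps<1 .
\end{equation}
Let $(z,k)\in A(s,y)$. Since $w(s,y)\le\tilde u(t,x)$, we have
$w(s,y)-w(s,y+z)\le D$. This is at most $k/2\le\lambda k$ if $k\ge R_0$.

Now let $k<R_0$. Lemma \ref{match}, used first with $R_0$ and then with $R$,
gives $(z',k')\in A(t,x)$ and the bounds
\begin{equation}\label{zz}
\kappa|z|/\jb y\le\eps k,\qquad|z'-z|\le(L_R\rho+\delta)k,\qquad
|k'-k|\le\eps k .
\end{equation}
The distance $\rho'=|x+z'-y-z|$ satisfies
$\rho'\le(1+L_Rk)\rho+\delta k\le Kr$. By (b),
\[
P(\rho')-P(\rho)\le\theta\log(1+L_Rk)+\|P'\|_\infty\delta k\le2\eps k .
\]
We have $\Psi(t,x+z',s,y+z)\le\Psi(t,x,s,y)$. Together with \eqref{chi},
\eqref{strict} and \eqref{zz}, this yields
\begin{align*}
w(s,y)-w(s,y+z)&\le\tilde u(t,x)-\tilde u(t,x+z')
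+\kappa\big(\chi(y+z)-\chi(y)\big)+P(\rho')-P(\rho)\\
&\le\lambda k'+3\eps k\le(\lambda+4\eps)k .
\end{align*}
This proves the first inequality of \eqref{inactive}.

For the second, keep $\sigma$ fixed and let $k\to0$, so that $z'=O(k)$. The
function $\tilde u(t,\cdot)-P(|\cdot-y|)$ has a local maximum at $x$. Hence
\[
-p\cdot z'\le\tilde u(t,x)-\tilde u(t,x+z')+O(k^2)\le(\lambda+\eps)k+O(k^2).
\]
By (b) and \eqref{zz}, $|p|\,|z'-z|\le(L_R\rho P'(\rho)+\eps)k\le2\eps k$ and
$\kappa|\nabla\chi(y)\cdot z|\le\eps k$. Adding these estimates gives
$-\hat p\cdot z\le(\lambda+4\eps)k+O(k^2)$, as required.

\textbf{Step 4: the contradiction.} Since $\rho<Kr$, the constraint is
inactive at the maximum point. The function $P(|x-y|)$ is smooth because $P$
vanishes near $0$. So \eqref{pde}, the supersolution property and
\eqref{inactive} give
\[
\gamma-\frac{2(t-s)}\sigma-H(t,x,p)\le0\le-\frac{2(t-s)}\sigma-H(s,y,\hat p).
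\]
By (A1) and \eqref{chi}, $|H(s,y,\hat p)-H(s,y,p)|\le\kappa L\le\eps$. Thus
$\gamma\le H(t,x,p)-H(s,y,p)+\eps$. Let $\sigma\to0$ and use \eqref{om},
\eqref{small} and (a). We obtain
\[
\gamma\le P'(\bar\rho)\,\omega_R(\bar\rho)+2\eps\le\Lambda+3\eps,
\]
which contradicts the choice of $\eps$.
\end{proof}

\begin{theo}\label{main}
Assume {\rm(A1)--(A3)} and $\Lambda=0$. Then $v$ is continuous, it is the only
solution of \eqref{new} bounded below, and $q^n\to v$ locally uniformly. If
$\inf_\xi C(t,x,\xi)>0$ at some point, then $v$ is also the only continuous
solution of \eqref{old} bounded below.
\end{theo}

\begin{proof}
Theorems \ref{visc} and \ref{comp} give $\bar q\le v_*$. By \eqref{order},
$v=v_*=v^*=\bar q$, so $v$ is a continuous solution. Uniqueness follows from
Theorem \ref{comp}. The convergence is locally uniform because $q^n\ge v$ and
$\bar q=v$ is continuous. The last assertion follows from Proposition
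\ref{equiv}.
\end{proof}

\subsection{Sharpness}

Let $\omega$ be a modulus and $\Phi(r)=\int_0^rds/\omega(s)$. We call
$(\K,f,\psi,G)$ \emph{$\omega$-data} if (A1) holds and
$|f(t,x,\tau)-f(t,y,\tau)|\le\omega(|x-y|)$ everywhere. For such data we take
$\omega_R=\omega$. By \emph{radial impulses} we mean
\[
E=\R^m\setminus\{0\},\qquad g=\xi,\qquad C=c(|\xi|),
\]
where $c$ is positive, concave, nondecreasing and unbounded on $(0,\infty)$,
and $c(0)=0$. They satisfy (A2) and (A3). By subadditivity
$d_t(x,y)=c(|x-y|)$. Hence
$\Lambda=\liminf_{r\downarrow0}c(r)/\Phi(r)$.

\begin{theo}\label{sharp}
Suppose that $\Phi<\infty$.

{\rm(i)} Let $(g,C)$ satisfy {\rm(A2)}, {\rm(A3)} and $\inf C>0$. Then there
are $\omega$-data for which \eqref{new}, and hence \eqref{old}, has two
distinct bounded solutions.

{\rm(ii)} Consider radial impulses with $c(0+)=0$, and let $0<\ell<\Lambda$.
Then there are $\omega$-data and bounded solutions $u,w$ of \eqref{new} such
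that $u(t,0)-w(t,0)=\ell(T-t)$ for all $t$.
\end{theo}

\begin{proof}
(i) We adapt to the modulus $\omega$ the transport example of \cite{CL}, which
rests on a construction of Beck. Enumerate the rationals of $(0,1)$ as
$(r_j)$, and choose $l_j\in(0,1)$ with $\sum_j(l_j+\Phi(l_j))<\infty$. Put
\[
F(s)=\sum_{r_j<s}l_j,\qquad
Z=[0,F(1)]\setminus\bigcup_j\big(F(r_j),F(r_j)+l_j\big).
\]
The removed intervals are disjoint, so $Z$ is a compact null set. The map $F$
is strictly increasing from $(0,1)$ into $Z$. It therefore sends Lebesgue
measure to a probability measure $\mu$ on $Z$ without atoms.

The function $b(a)=\omega(\min\{1,\operatorname{dist}(a,Z)\})$ has modulus
$\omega$, and $1/b$ is locally integrable by the choice of $l_j$. For $i=0,1$,
\[
X_i(a)=\int_0^a\frac{ds}{b(s)}+i\,\mu((-\infty,a])
\]
is an increasing homeomorphism of $\R$. Since $Z$ is null and $b=0$ on $Z$, we
have $b\,dX_i=da$. By a change of variables, $Y_i=X_i^{-1}$ is a $C^1$
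solution of $Y'=b(Y)$.

Take $f=(b(x_1),0,\dots,0)$, $\psi=0$ and $G(x)=G_0(x_1)$, where $G_0$ is
continuous and strictly increasing with oscillation less than $\inf C$. Then
$\hG=G$. The continuous functions
\[
u_i(t,x)=G_0\big(Y_i(X_i(x_1)+T-t)\big)
\]
satisfy $u_i\le N[u_i]$ and $u_i(T,\cdot)=G$. From each point there starts a
$C^1$ trajectory of $f$ on which $u_i$ is constant. Differentiating test
functions along it gives both viscosity inequalities for
$-\partial_tu_i-f\cdot\nabla u_i=0$. So $u_0$ and $u_1$ are solutions.
Finally, choose $x_1<a$ with $X_0(a)-X_0(x_1)=T$ and $\mu((x_1,a))>0$. Then
$u_1(0,x)<G_0(a)=u_0(0,x)$.

(ii) Choose $r_0>0$ with $\ell\Phi\le c$ on $[0,r_0]$, and put
\[
\zeta(r)=(1-r/r_0)^+,\qquad U(r)=\ell\int_0^r\frac{\zeta(s)}{\omega(s)}\,ds .
\]
The function $U$ is a bounded modulus, and $U\le c$. Take $\K=B_1$ and
\[
f=\omega(|x|)\,\tau,\qquad\psi=\ell(1-\zeta(|x|)),\qquad G=U(|x|).
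\]
These are $\omega$-data, with $H=\omega(|x|)|p|+\psi(x)$. In particular $H=0$
at $x=0$. Define
\[
u(t,x)=U(|x|)+\ell(T-t),\qquad w(t,x)=\min\{u(t,x),c(|x|)\}.
\]
Both are bounded and continuous, and $u(t,0)-w(t,0)=\ell(T-t)$. Subadditivity
and $U\le c$ give $u\le N[u]$, $w\le N[w]$ and
$u(T,\cdot)=w(T,\cdot)=G=\hG$.

For $x\ne0$, the function $u$ solves $-\partial_tu-H=0$ classically. At $x=0$
no test function touches $u$ from above, because $U(r)/r\to\infty$ as
$r\to0$. A test function touching from below there has
$-\partial_t\varphi-H\ge\ell$. Thus $u$ is a solution.

At $x=0$, both differential inequalities hold for $w$, since $w(\cdot,0)=0$
and $H=0$. Let $x\ne0$, and follow the outward trajectory
$\dot y=\omega(|y|)x/|x|$ from $(t,x)$. Along it $u+\int\psi$ is constant and
$c(|y|)+\int\psi$ is nondecreasing. So $w+\int\psi$ is nondecreasing, which
gives the subsolution inequality. For the supersolution inequality there are
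two cases. If $u(t,x)<c(|x|)$, then $w=u$ near $(t,x)$. Otherwise
$w(t,x)=c(|x|)$, and the impulse $\xi=-x$ shows that $M[w](t,x)\ge1$. Thus $w$
is a solution too.
\end{proof}

\begin{cor}
Fix radial impulses and a modulus $\omega$. Equation \eqref{new} has exactly
one solution bounded below for every choice of $\omega$-data if and only if
\[
\liminf_{r\downarrow0}\frac{c(r)}{\int_0^rds/\omega(s)}=0 .
\]
For $c(r)=r^\alpha$ and $\omega(r)=r^\beta$ with $0<\alpha,\beta\le1$, the
condition is $\alpha+\beta>1$. If $\alpha+\beta=1$, two solutions bounded
below differ by at most $\alpha(T-t)$, and no smaller constant works for all
$\omega$-data.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{main}. If the lower limit is positive, then
$\Phi<\infty$. We apply Theorem \ref{sharp}(i) if $c(0+)>0$ and Theorem
\ref{sharp}(ii) if $c(0+)=0$. In the power case, $\Phi=\infty$ for $\beta=1$,
while $c(r)/\Phi(r)=(1-\beta)r^{\alpha+\beta-1}$ for $\beta<1$. So
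$\Lambda=\alpha$ when $\alpha+\beta=1$, and the last assertion follows from
Theorems \ref{comp} and \ref{sharp}(ii).
\end{proof}

The necessity proved here concerns the class of all $\omega$-data. We do not
claim that $\Lambda>0$ forces non-uniqueness for each individual game.

\end{document}
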